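\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\tilde{O}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Quantum Query Complexity of Minimizing the Maximal Expected Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimizing the largest of $N$ expected convex losses to accuracy $\eps$, known as group distributionally robust optimization, takes $\tilde\Theta(N\eps^{-2})$ classical samples. Wang, Zhang and Li obtained a quadratic quantum speedup in $N$ when the $N$ functions can be evaluated exactly. We ask how much of it survives when they are expectations. We consider bounded, convex, $1$-Lipschitz losses on the unit ball of $\R^d$, with coherent access to the distributions and exact evaluation of the loss on a sample. With $k=\min\{N,d,\eps^{-2}\}$, we prove that $\Omega(\sqrt{Nk}/\eps+\min\{\sqrt d/\eps,\eps^{-2}\})$ quantum queries are necessary and that $\tO(\sqrt{Nk}/\eps+\min\{d/\eps,\eps^{-2}\})$ suffice.\footnote{The tilde hides factors polylogarithmic in $N$, $d$, $1/\eps$ and, where there is one, the inverse failure probability.} The bounds match whenever $N\ge\min\{d,1/\eps\}$ or $d\ge\eps^{-2}$. For $d\ge\eps^{-2}$ the complexity is $\tilde\Theta(\min\{N/\eps,\sqrt N/\eps^2\}+\eps^{-2})$, so the square-root dependence on $N$ begins only at $N=\eps^{-2}$.
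\end{abstract}

\section{Introduction}\label{sec:intro}

Let $P_1,\ldots,P_N$ be distributions on a finite set $\Xi$, which we call \emph{groups}. For each $\xi\in\Xi$, let $\ell(\cdot;\xi)\colon\R^d\to\R$ be convex and $1$-Lipschitz with $|\ell(0;\xi)|\le1$. Define
\begin{align}
f_i(x):=\E_{\xi\sim P_i}\ell(x;\xi),\qquad F(x):=\max_{i\in[N]}f_i(x).
\end{align}
We look for a point $\hat x$ in the Euclidean unit ball $\B$ such that
\begin{align}\label{eq:goal}
F(\hat x)-\min_{x\in\B}F(x)\le\eps.
\end{align}
This is group distributionally robust optimization~\cite{sagawa}. It describes the training of one model for several populations, and it also appears in federated and multi-distribution learning~\cite{mohri,haghtalab}.

Classically, stochastic first-order methods solve~\eqref{eq:goal} with $\tO(N\eps^{-2})$ samples, and $\Omega(N\eps^{-2})$ samples are necessary~\cite{njls,haghtalab,soma}. If each $P_i$ is a point mass, the problem is to minimize the maximum of $N$ functions that can be evaluated exactly. Its dimension-free first-order complexity is then $\tilde\Theta(N\eps^{-2/3}+\eps^{-2})$~\cite{cjjs,asi}.

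For this exact case, Wang, Zhang and Li~\cite{wzl} gave a quantum algorithm with $\tO(\sqrt N\eps^{-5/3}+\eps^{-8/3})$ queries and a lower bound of $\tilde\Omega(\sqrt N\eps^{-2/3})$. Their speedup comes from quantum search over the index $i$. At the other extreme, for a single expectation, speedups come from quantum mean estimation. There, Sidford and Zhang~\cite{sz} proved a lower bound of $\Omega(\min\{\sqrt d/\eps,\eps^{-2}\})$, and Marsden, O'Carroll, Sidford and Zhang~\cite{mosz} gave an algorithm with $\tO(d/\eps)$ queries.

Problem~\eqref{eq:goal} involves both search and estimation. The direct combination searches for a group with a large estimated loss in every step of a subgradient or cutting-plane method, and costs $\tO(\sqrt N\min\{d,\eps^{-2}\}/\eps)$. In high dimension this does not beat the classical bound until $N>\eps^{-2}$. We know of no earlier work on the quantum query complexity of~\eqref{eq:goal} for general distributions and general $N$.

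\paragraph{Contributions.}
We give lower bounds that limit how far the speedup of~\cite{wzl} extends to expected losses, and algorithms that attain them outside one parameter regime. The input is given by two oracles,
\begin{align}\label{eq:oracles}
O_P\ket{i}\ket{0}=\ket{i}\sum_{\xi}\sqrt{P_i(\xi)}\ket{\xi},\qquad
O_\ell\ket{\xi}\ket{x}\ket{y}=\ket{\xi}\ket{x}\ket{y+\ell(x;\xi)}.
\end{align}
A query is one application, possibly controlled, of either oracle or its inverse. When $P_i$ is the point mass at $i$, this is the zeroth-order model of~\cite{wzl}. As in that paper, real numbers are represented as precisely as needed, and only queries are counted.

\begin{theorem}[Main theorem]\label{thm:main}
There is a constant $\eps_0>0$ such that the following holds for all $N,d\ge1$ and $0<\eps\le\eps_0$. Let $k=\min\{N,d,\eps^{-2}\}$. Every quantum algorithm that solves~\eqref{eq:goal} with probability at least $2/3$ makes
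\begin{align}\label{eq:lower}
\Omega\Big(\frac{\sqrt{Nk}}{\eps}+\min\Big\{\frac{\sqrt d}{\eps},\frac1{\eps^2}\Big\}\Big)
\end{align}
queries to the oracles~\eqref{eq:oracles} in the worst case, and there is such an algorithm that makes
\begin{align}\label{eq:upper}
\tO\Big(\frac{\sqrt{Nk}}{\eps}+\min\Big\{\frac{d}{\eps},\frac1{\eps^2}\Big\}\Big)
\end{align}
queries. The bounds agree up to polylogarithmic factors if $N\ge\min\{d,1/\eps\}$ or $d\ge\eps^{-2}$.
\end{theorem}

The term that depends on $N$ is the same in both bounds for all parameters. The remaining gap is the one between~\cite{sz} and~\cite{mosz} for a single distribution. Table~\ref{tab:main} lists the main regimes.

\begin{table}[ht]
\centering
\caption{Cost of minimizing the maximum of $N$ expected losses, up to polylogarithmic factors. The last column is both an upper and a lower bound.}\label{tab:main}
\begin{tabular}{llccc}
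\toprule
Dimension & Groups & Classical samples & Direct quantum method & \textbf{This work}\\
\midrule
$d\ge\eps^{-2}$ & $N\le\eps^{-1}$ & $N\eps^{-2}$ & $\sqrt N\eps^{-3}$ & $\eps^{-2}$\\
$d\ge N$ & $\eps^{-1}\le N\le\eps^{-2}$ & $N\eps^{-2}$ & $\sqrt N\min\{d,\eps^{-2}\}\eps^{-1}$ & $N\eps^{-1}$\\
$d\ge\eps^{-2}$ & $N\ge\eps^{-2}$ & $N\eps^{-2}$ & $\sqrt N\eps^{-3}$ & $\sqrt N\eps^{-2}$\\
$d\le\eps^{-2}$ & $N\ge d$ & $N\eps^{-2}$ & $\sqrt N\,d\,\eps^{-1}$ & $\sqrt{Nd}\,\eps^{-1}$\\
\bottomrule
\end{tabular}
\end{table}

For $d\ge\eps^{-2}$, and ignoring polylogarithmic factors, the theorem has three consequences. Up to $1/\eps$ groups cost no more than one group. Between $\eps^{-1}$ and $\eps^{-2}$ groups, the cost is linear in $N$, and the quantum advantage is quadratic in $1/\eps$ instead. Finally, the query bound of~\cite{wzl} can be achieved for expected losses if and only if $N\lesssim\eps^{-5/3}$.

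\paragraph{Techniques.}
The lower bound hides one bit in each of about $k$ coordinates of the minimizer. Reading a bit requires a search among about $N/k$ groups, and testing a group requires estimating a mean to accuracy $\eps$. The adversary method~\cite{ambainis} shows that these costs multiply. The ingredients are familiar: opposite slopes appear in the classical bound of~\cite{soma}, and the cost of estimating a mean goes back to~\cite{nayak}. Most of our work goes into showing that no harder instance exists. This takes two algorithms.

For few groups, a budget of $\tO(N/\eps)$ pays for only polylogarithmically many evaluations of the vector $f=(f_1,\ldots,f_N)$ to accuracy $\eps$. Primal--dual mirror descent~\cite{njls}, however, visits $T=\tO(\eps^{-2})$ points, and its iterates may oscillate. We change it by pulling the iterate slightly back, at the end of every dyadic time interval $I$, toward its position at the start of $I$. This adds a negative term to the regret bound at every time scale. As a result the squared displacements $r_I^2$ sum to $\tO(1)$, and the method tolerates a possibly biased error of $\sqrt{|I|}$ in $\sum_{t\in I}f(x_t)$. Estimating differences of losses to this accuracy costs about $r_I\sqrt{|I|}$ quantum queries per group. By Cauchy--Schwarz, these costs sum to $\tO(\sqrt T)$.

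The pull-back is the averaging step of the Lookahead method~\cite{lookahead}, which has also been applied to games~\cite{chavdarova}. Bounding movement through negative regret terms comes from optimistic online learning~\cite{rs,syrgkanis}, and dyadic partial sums are standard in private counting~\cite{dwork}. What we need in addition is control of the movement on all scales simultaneously.

For many groups, we test whether the loss of a group exceeds a target level by $\rho$. A quantum test costs $\tO(1/\rho)$, and we perform it with probability proportional to $\rho$, in the manner of randomized multilevel Monte Carlo~\cite{bg}. At expected cost $\tO(1)$, a violation is then detected with probability proportional to its size. Detected violators are sampled more often afterwards, as in Clarkson's reweighting scheme~\cite{clarkson}. With $D=\min\{d,\eps^{-2}\}$, this handles $D$ groups in $\tO(D/\eps)$ steps. For larger $N$ we merge the groups into about $D$ buckets and use quantum search inside each bucket.

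\paragraph{Open questions.}
\begin{itemize}
\item Our bounds can differ when $N<\min\{d,1/\eps\}$ and $d<\eps^{-2}$. Do $\tO((N+\sqrt d)/\eps)$ queries suffice throughout this regime?
\item Both algorithms compare the loss of one sample at different points. What is the complexity if the oracle only flips a coherent coin whose bias encodes $f_i(x)$?
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\paragraph{Basic notation.}
We write $\|\cdot\|$ for the Euclidean norm, $\Pi$ for projection onto $\B$, and $\Delta^N$ for the probability simplex. We fix a minimizer $x_\star$ of $F$ on $\B$ and set $F_\star=F(x_\star)$. Note that $|\ell|\le2$ on $\B$. A circuit \emph{outputs} a random variable if measuring one of its registers produces that variable. A call to a circuit may be controlled or inverted.

\paragraph{Basic quantum algorithms.}
We use four subroutines. Throughout, $\delta\in(0,1/2]$.

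\begin{proposition}[Mean estimation~\cite{bhmt,montanaro}]\label{prop:mean}
If a circuit outputs a random variable in $[-b,b]$, its mean can be estimated within $s$, with probability at least $1-\delta$, using $O((b/s)\log(1/\delta))$ calls. When $b\le s$, the estimate $0$ needs no calls.
\end{proposition}

\begin{proposition}[Amplitude amplification~\cite{bbht,bhmt}]\label{prop:aa}
Given a circuit that accepts or rejects and a number $a\in(0,1]$, there is a procedure with $O(a^{-1/2})$ calls that returns an outcome of the circuit. If the circuit accepts with probability at least $a$, the returned outcome is accepting with probability $\Omega(1)$. In all cases, the probability of each accepting outcome is multiplied by at most $O(1/a)$.
\end{proposition}

\begin{proposition}[{Stochastic subgradients, from~\cite[Lemma 18]{vaggdw}}]\label{prop:grad}
For $i\in[N]$, $x\in\B$ and $\kappa\in(0,1/2]$, a circuit with $O(\log(d/\kappa))$ queries outputs a random vector $G$ such that $\|G\|\le1$ and
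\[
\ip{\E G}{x-y}\ge f_i(x)-f_i(y)-\kappa\qquad\text{for all }y\in\B.
\]
\end{proposition}

\begin{proposition}[Mean estimation with isotropic error, after~\cite{mosz}]\label{prop:iso}
Suppose a circuit outputs a random vector $G$ with $\|G\|\le1$, and let $s\in(0,1/2]$. With $s^{-1}\operatorname{polylog}(1/(s\delta))$ calls one can produce $\hat\mu$ such that, for each fixed unit vector $u$,
\[
\Pr\big[|\ip{\hat\mu-\E G}{u}|>s\big]\le\delta.
\]
\end{proposition}

Appendix~\ref{app:subroutines} derives the last two propositions in the form stated here.

\section{Quantum Algorithms for Minimizing the Maximal Expected Loss}\label{sec:upper}

We give one algorithm for few groups and one for many groups, and then combine their guarantees.

\subsection{Few groups: mirror descent with dyadic pull-back}

Let $T=2^J$ and $H=J+1$. A \emph{dyadic interval of level $j$} is a set $\{a,\ldots,a+2^j-1\}\subseteq\{0,\ldots,T-1\}$ with $2^j\mid a$. Its left and right halves are denoted by $I'$ and $I''$. Sums over $I$ range over all dyadic intervals, so $\sum_I|I|=HT$.

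Algorithm~\ref{alg:few} maintains a state $w=(x,p)\in\B\times\Delta^N$. At the end of each interval it needs a vector $S_I\in\R^N$ such that
\begin{align}\label{eq:accuracy}
\|E_I\|_\infty\le\sqrt{|I|},\qquad\text{where }E_I:=S_I-\sum_{t\in I}f(x_t).
\end{align}

\begin{algorithm}[ht]
\caption{Mirror descent with dyadic pull-back}\label{alg:few}
\DontPrintSemicolon
\SetKwProg{Proc}{Procedure}{}{}
\KwIn{$T=2^J$, with $\theta=1/(2H)$, $\eta=1/(H\sqrt T)$ and $\kappa=1/\sqrt T$}
Set $x\gets0$ and $p\gets(1/N,\ldots,1/N)$, and call \texttt{Run}$(\{0,\ldots,T-1\})$\;
\Return $\hat x=\frac1T\sum_t x_t$\;
\Proc{\textnormal{\texttt{Run}$(I)$, for $I$ of level $j$}}{
 Record the entry state $w_I^-=(x_I^-,p_I^-)\gets(x,p)$\;
 \eIf{$I=\{t\}$}{
  Record $(x_t,p_t)\gets(x,p)$ and draw $i_t\sim p_t$\;
  Draw $G_t$ from Proposition~\ref{prop:grad} for $(i_t,x_t,\kappa)$ and set $x\gets\Pi(x-\eta G_t)$\;
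  Compute $S_I$ by Lemma~\ref{lem:tracking} and set $c_I\gets S_I$\;
 }{
  Call \texttt{Run}$(I')$ and then \texttt{Run}$(I'')$\;
  Compute $S_I$ by Lemma~\ref{lem:tracking} and set $c_I\gets S_I-S_{I'}-S_{I''}$\;
 }
 Record $p_I\gets p$, and set $p(i)\propto p(i)\exp\big(\eta(1-\theta)^jc_I(i)\big)$\label{lin:tilt}\;
 Set $x\gets(1-\theta)x+\theta x_I^-$ and $p(i)\propto p(i)^{1-\theta}p_I^-(i)^\theta$\label{lin:pull}\;
 Record the exit state $w_I^+=(x_I^+,p_I^+)\gets(x,p)$\;
}
\end{algorithm}

\begin{theorem}\label{thm:few}
For a suitable $T=\tO(\eps^{-2})$, Algorithm~\ref{alg:few} solves~\eqref{eq:goal} with probability at least $2/3$ using $\tO(N/\eps+\eps^{-2})$ queries.
\end{theorem}

The proof rests on two lemmas, proved in Appendix~\ref{app:few}. Both concern the displacements
\[
r_I:=\big(\|x_I^+-x_I^-\|^2+\|p_I^+-p_I^-\|_1^2\big)^{1/2}.
\]
The first lemma is deterministic.

\begin{lemma}\label{lem:regret}
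If~\eqref{eq:accuracy} holds for all $I$, then for every $q\in\Delta^N$,
\[
\frac1{8H}\sum_Ir_I^2+\eta\sum_t\big(\ip{G_t}{x_t-x_\star}+\ip{q-p_t}{f(x_t)}\big)\le80+2\ln N.
\]
\end{lemma}

\begin{lemma}\label{lem:tracking}
The vectors $S_I$ can be computed when Algorithm~\ref{alg:few} needs them so that, with probability at least $9/10$, \eqref{eq:accuracy} holds for all $I$. The total number of queries is
\[
O\Big(N\sqrt T\log(2NT)\Big(1+H^{3/2}\big(\textstyle\sum_Ir_I^2\big)^{1/2}\Big)\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
The variable $\ip{G_t}{x_t-x_\star}$ lies in $[-2,2]$. Conditioned on everything before $i_t$ is drawn, its mean is at least $\ip{p_t}{f(x_t)}-F_\star-\kappa$. By the Azuma--Hoeffding inequality, with probability at least $1-e^{-25/8}>0.95$,
\[
\sum_t\ip{G_t}{x_t-x_\star}\ge\sum_t\big(\ip{p_t}{f(x_t)}-F_\star\big)-\kappa T-5\sqrt T.
\]
Assume this and~\eqref{eq:accuracy}. Let $q$ be the point mass on a group that attains $F(\hat x)$. Convexity gives $\sum_t\ip{q}{f(x_t)}\ge TF(\hat x)$, so Lemma~\ref{lem:regret} yields
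\[
\frac1{8H}\sum_Ir_I^2+\eta T\big(F(\hat x)-F_\star\big)\le\Lambda:=86+2\ln N.
\]
Both terms on the left are nonnegative. Therefore
\[
F(\hat x)-F_\star\le\frac{\Lambda H}{\sqrt T}\qquad\text{and}\qquad\sum_Ir_I^2\le8H\Lambda.
\]
Take the least power of two $T$ with $\Lambda H/\sqrt T\le\eps$. The subgradients cost $\tO(T)$ queries, and by Lemma~\ref{lem:tracking} the vectors $S_I$ cost $\tO(N\sqrt T)$. We stop the algorithm if it exceeds this budget. With probability at least $0.85$ it stays within the budget and succeeds.
\end{proof}

\subsection{Many groups: sampling the precision of each test}

We now fix a level $v\in[-2,2]$ and try to find a point whose value is at most $v+2\eps$. We may assume that $\eps$ is a power of $1/2$. The following two ingredients are proved in Appendix~\ref{app:many}.

\begin{lemma}\label{lem:search}
For a nonempty $B\subseteq[N]$, $x\in\B$ and $\rho\in[\eps,2]$, there is a procedure $\mathtt{Search}(B,x,\rho)$ that makes $\tO(\sqrt{|B|}/\rho)$ queries and returns either an index in $B$ or nothing. With probability at least $1-\delta$, both of the following hold.
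\begin{itemize}
\item Any returned index $i$ satisfies $f_i(x)>v+\rho/2$.
\item An index is returned if $\max_{i\in B}f_i(x)>v+\rho$.
\end{itemize}
\end{lemma}

A \emph{learner} maintains a point $x\in\B$ and updates it when given an index $i$. The update is \emph{valid} if $f_i(x)>v+\eps/2$ just before it. The indices may be chosen adaptively.

\begin{lemma}\label{lem:learner}
Let $D=\min\{d,\eps^{-2}\}$. There are an integer $K=\tO(D)$ and a learner that uses $\tO(1/\eps)$ queries per update, with the following property. If $v\ge F_\star$, the probability that the learner receives $K$ updates, all of them valid, is at most $\delta$.
\end{lemma}

\begin{algorithm}[ht]
\caption{Finding a point near a given level}\label{alg:many}
\DontPrintSemicolon
\KwIn{Level $v$; the learner of Lemma~\ref{lem:learner}; $L=\ln(K^2/\delta)$ and $T=\lceil8K(L+1)(1+\ln K)/\eps\rceil$}
Partition $[N]$ into at most $K$ buckets of size at most $\lceil N/K\rceil$\;
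Create a table with $2K$ slots, holding one copy of each bucket and otherwise empty\;
\For{$t=1,\ldots,T$}{
 Let $x_t$ be the learner's point, and choose a slot uniformly at random\;
 Choose $\rho\in\{\eps,2\eps,4\eps,\ldots,2\}$ with probability $\rho/4$, or nothing with the remaining probability\;
 \If{\textnormal{some $\rho$ was chosen, the slot holds a bucket $B$, and $\mathtt{Search}(B,x_t,\rho)$ returns $i$}}{
  Put another copy of $B$ in an empty slot, and update the learner with $i$\;
  \lIf{\textnormal{this was the $K$-th update}}{\Return \textsc{fail}}
 }
}
\Return $\hat x=\frac1T\sum_tx_t$\;
\end{algorithm}

\begin{theorem}\label{thm:many}
Bisection on $v$ with Algorithm~\ref{alg:many} solves~\eqref{eq:goal} with probability at least $2/3$ using $\tO((\sqrt{ND}+D)/\eps)$ queries.
\end{theorem}

\begin{proof}
Run each search with failure probability $\delta/T$. Up to an event of probability $\delta$, the run coincides with one in which each search is conditioned on meeting its guarantee, and we analyze that run. All its updates are valid. So if $v\ge F_\star$, it fails with probability at most $\delta$.

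We next bound the value of a returned point, for any $v$. Fix a bucket $B$, and let
\[
h=\max_{i\in B}f_i-v,\qquad a_t=\max\{h(x_t)-\eps,0\}.
\]
Since $h\le4$ on $\B$, summing a geometric series gives $\sum_\rho\rho\,\mathbf 1[h(x_t)>\rho]\ge a_t$. Hence, if the table holds $m$ copies of $B$ at the start of step $t$, the conditional probability that $B$ gains a copy in this step is at least
\[
\lambda_t=\frac{m\,a_t}{8K}\le1.
\]
Fix $m\le K$, and consider the steps that begin with exactly $m$ copies of $B$. Along these steps, the product of $\exp(\sum\lambda_t)$ and the indicator that no copy has yet been gained is a supermartingale, because $(1-\lambda)e^\lambda\le1$. With probability at least $1-e^{-L}$ it never exceeds $e^L$. In that case the sum of $\lambda_t$ over all these steps, including the last one, is at most $L+1$.

A union bound over $B$ and $m$ shows that, with probability at least $1-\delta$, every bucket satisfies
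\[
\sum_ta_t\le\sum_{m=1}^K\frac{8K(L+1)}m\le\eps T.
\]
If a point $\hat x$ is returned, convexity gives $h(\hat x)\le2\eps$ for every bucket. Thus $F(\hat x)\le v+2\eps$.

The expected cost of the search in one step is
\[
\sum_\rho\frac\rho4\cdot\tO\Big(\frac{\sqrt{\lceil N/K\rceil}}\rho\Big)=\tO\big(\sqrt{N/K}+1\big).
\]
There are $\tO(K/\eps)$ steps, and the updates cost $\tO(K/\eps)$ in total. One run therefore has expected cost $\tO((\sqrt{ND}+D)/\eps)$.

Finally, start with $v_-=-2$, $v_+=2$ and $\hat x=0$, and run the algorithm at $v=(v_-+v_+)/2$. If it fails, set $v_-=v$. Otherwise set $v_+=v$ and store the returned point as $\hat x$. Each run preserves the inequalities $v_-\le F_\star$ and $F(\hat x)\le v_++2\eps$, except with probability $3\delta$. After $\log_2(4/\eps)$ runs we have $F(\hat x)\le F_\star+3\eps$. Choose $\delta=1/(30\log_2(4/\eps))$, and stop if the cost exceeds ten times the bound on its expectation. The total failure probability is at most $1/5$. Replacing $\eps$ by $\eps/4$ completes the proof.
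\end{proof}

\subsection{The resulting query complexity}

If $N\ge D$, then $k=D$, and Theorem~\ref{thm:many} gives $\tO(\sqrt{Nk}/\eps)$. If $N<D$, then $k=N$. In that case Theorem~\ref{thm:few} gives $\tO(N/\eps+\eps^{-2})$ and Theorem~\ref{thm:many} gives $\tO(d/\eps)$, and we take the smaller bound. This proves~\eqref{eq:upper}.

If $N\ge\min\{d,1/\eps\}$, then $\sqrt{Nk}\ge k\ge\min\{d,1/\eps\}$, so the first term of~\eqref{eq:upper} dominates. If $d\ge\eps^{-2}$, the second terms of~\eqref{eq:lower} and~\eqref{eq:upper} are equal. To finish the proof of Theorem~\ref{thm:main}, it remains to establish~\eqref{eq:lower}.

\section{Quantum Lower Bound for Minimizing the Maximal Expected Loss}\label{sec:lower}

We first describe an instance whose minimizer encodes the answers to many search problems. We then state the bound.

\subsection{The hard instance}\label{sec:instance}

Let $N\ge2$, and let $n\le1/(4\eps)$ be a positive even integer. Set
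\[
m=\min\big\{\lfloor N/2\rfloor,\ d,\ \lfloor1/(4\eps^2)\rfloor\big\},\qquad s=\lfloor N/(2m)\rfloor.
\]
Use $2ms$ groups, arranged in $m$ blocks. Each block has $s$ groups of sign $+1$ and $s$ groups of sign $-1$. Any remaining groups have zero loss.

Group $i$ in a block holds bits $y_{i,1},\ldots,y_{i,n}$. It is \emph{unmarked} if $n/2$ of them are ones and \emph{marked} if $n/2+1$ are. We promise that each block $j$ has exactly one marked group, whose sign we call $\sigma_j$, and that its other groups are unmarked. A group $i$ of sign $\tau$ in block $j$ draws $a\in[n]$ uniformly and incurs the loss
\begin{align}\label{eq:hard}
4\eps n\,y_{i,a}-\tau x_j.
\end{align}
Here $x_j$ denotes the $j$-th coordinate of $x$. These losses satisfy the assumptions of Section~\ref{sec:intro}. The largest expected loss in block $j$ is $2\eps n+\max\{4\eps-\sigma_jx_j,\ \sigma_jx_j\}$, so
\begin{align}\label{eq:hardF}
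F(x)=2\eps(n+1)+\max_{j\in[m]}|x_j-2\eps\sigma_j|.
\end{align}
Since $2\eps\sqrt m\le1$, the maximum in~\eqref{eq:hardF} vanishes at a point of $\B$. Every solution of~\eqref{eq:goal} therefore has sign $\sigma_j$ in coordinate $j$, for all $j\in[m]$.

\subsection{Statement of the lower bound}

\begin{theorem}\label{thm:lower}
There is a constant $\eps_0>0$ such that, for $\eps\le\eps_0$, every quantum algorithm that solves~\eqref{eq:goal} with probability at least $2/3$ obeys the following bounds.
\begin{enumerate}
\item[(a)] If $N\ge2$ and $n\le1/(4\eps)$ is a positive even integer, it needs $\Omega(n\sqrt{Nk})$ queries, even when the losses are affine and each $P_i$ is uniform on at most $n$ samples.
\item[(b)] It needs $\Omega(\min\{\sqrt d/\eps,\eps^{-2}\})$ queries, even when the losses are linear and all the $P_i$ are equal.
\end{enumerate}
Both bounds hold if $\ell$ is known and only queries to $O_P$ are counted. They also hold if the $P_i$ are known and only queries to $O_\ell$ are counted.
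\end{theorem}

The proof is in Appendix~\ref{app:lower}. Taking the largest allowed $n$ in (a) and adding (b) gives~\eqref{eq:lower}. For $N=1$, part (b) alone suffices. Part (b) is essentially known~\cite{chj,sz}, and we include a proof for the oracles~\eqref{eq:oracles}.

Part (a) also limits extensions of~\cite{wzl} to small groups. For $N,d\ge\eps^{-2}$ it reads $\Omega(n\sqrt N/\eps)$. This exceeds $\sqrt N\eps^{-5/3}+\eps^{-8/3}$ as soon as each $f_i$ is an average of $n\gg\eps^{-2/3}$ affine functions.

\appendix

\section{Proof details for the upper bound}

\subsection{Proofs of Lemmas~\ref{lem:regret} and~\ref{lem:tracking}}\label{app:few}

\begin{proof}[Proof of Lemma~\ref{lem:regret}]
For a state $w=(x,p)$, define
\[
V(w)=\tfrac12\|x-x_\star\|^2+\mathrm{KL}(q\,\|\,p).
\]
The initial state has $V\le\frac12+\ln N$. For a singleton $I=\{t\}$ we have $c_I=f(x_t)+E_I$, and otherwise $c_I=E_I-E_{I'}-E_{I''}$. In both cases $\|c_I\|_\infty\le3\sqrt{|I|}$.

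\emph{Step 1: the effect of each operation.} The gradient step at time $t$ changes $V$ by at most
\[
A_t:=\eta\ip{G_t}{x_\star-x_t}+\eta^2/2.
\]
Put $\beta=\eta(1-\theta)^j$. By Hoeffding's lemma, Line~\ref{lin:tilt} changes $V$ by
\[
\ln\sum_ip_I(i)e^{\beta c_I(i)}-\beta\ip{q}{c_I}\le\beta\ip{p_I-q}{c_I}+\frac{\beta^2}2\|c_I\|_\infty^2\le(1-\theta)^jC_I,
\]
where $C_I:=\eta\ip{p_I-q}{c_I}+\frac92\eta^2|I|$.

Let $\tilde w$ be the state just before Line~\ref{lin:pull}. The quantity
\[
(1-\theta)V(\tilde w)+\theta V(w_I^-)-V(w_I^+)
\]
does not depend on the reference pair $(x_\star,q)$ in the definition of $V$. Indeed, the terms involving $x_\star$ cancel, and the entropy part is minus the logarithm of the normalizing sum in Line~\ref{lin:pull}. We may therefore evaluate it with $w_I^+$ as the reference pair. The first term is then nonnegative, the last is zero, and the second is at least $\theta r_I^2/2$ by Pinsker's inequality. Hence
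\begin{align}\label{eq:pull}
V(w_I^+)-V(w_I^-)\le(1-\theta)\big(V(\tilde w)-V(w_I^-)\big)-\frac\theta2r_I^2.
\end{align}

\emph{Step 2: summing over the intervals.} For $I$ of level $j$, let $W_I=(V(w_I^+)-V(w_I^-))/(1-\theta)^{j+1}$. Dividing~\eqref{eq:pull} by $(1-\theta)^{j+1}$ gives
\[
W_I\le C_I-\frac\theta2r_I^2+\begin{cases}A_t&\text{if }I=\{t\},\\ W_{I'}+W_{I''}&\text{otherwise.}\end{cases}
\]
Let $I_0=\{0,\ldots,T-1\}$. Since $V\ge0$ and $(1-\theta)^H\ge1/2$, we have $W_{I_0}\ge-1-2\ln N$. Also $\frac{\eta^2}2(T+9HT)\le5$. Unrolling the recursion yields
\begin{align}\label{eq:unrolled}
\frac\theta2\sum_Ir_I^2+\eta\sum_t\ip{G_t}{x_t-x_\star}+\eta\sum_I\ip{q-p_I}{c_I}\le6+2\ln N.
\end{align}

\emph{Step 3: the estimation errors.} Substitute the expressions for $c_I$ and collect the coefficient of each $E_I$. Since $p_{I'}^-=p_I^-$, we obtain
\[
\sum_I\ip{q-p_I^-}{c_I}=\sum_t\ip{q-p_t}{f(x_t)}+\ip{q-p_0}{E_{I_0}}+\sum_{|I|>1}\ip{p_I^--p_{I''}^-}{E_{I''}}.
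\]
For $|I|>1$ we have $p_{I''}^-=p_{I'}^+$ and $p_I=p_{I''}^+$. Thus $\|p_I^--p_{I''}^-\|_1\le r_{I'}$ and $\|p_I-p_I^-\|_1\le r_{I'}+r_{I''}$. For singletons, $p_I=p_I^-$. Using~\eqref{eq:accuracy} and $1+3\sqrt2\le6$, we get
\[
\sum_I\ip{q-p_I}{c_I}\ge\sum_t\ip{q-p_t}{f(x_t)}-2\sqrt T-6\sum_Ir_I\sqrt{|I|}.
\]
Finally, $2\eta\sqrt T\le2$, and
\[
6\eta\sum_Ir_I\sqrt{|I|}\le\frac\theta4\sum_Ir_I^2+\frac{36\eta^2HT}\theta=\frac\theta4\sum_Ir_I^2+72.
\]
Inserting these bounds in~\eqref{eq:unrolled} proves the lemma, since $\theta/4=1/(8H)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tracking}]
Each vector below is estimated one coordinate at a time by Proposition~\ref{prop:mean}, with failure probability $1/(30NT)$ per coordinate. There are at most $3NT$ such estimates.

\emph{Reference values.} When $x_t$ becomes known, we compute a vector $z_t$ that approximates $f(x_t)$. For $t=0$, estimate $f(x_0)$ within $1/(5\sqrt T)$. For $t>0$, let $2^j$ be the largest power of two dividing $t$, and let $a=t-2^j$. Estimate $f(x_t)-f(x_a)$ within $2^{-j/2}/5$, and add the result to $z_a$.

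The interval $I=\{a,\ldots,t-1\}$ is the left half of its parent, so $x_a=x_I^-$ and $x_t=x_I^+$. The random variable $\ell(x_t;\xi)-\ell(x_a;\xi)$ is therefore bounded by the known number $r_I$. The cost per group is $O(r_I\sqrt{|I|}\log(2NT))$.

The value $z_t$ accumulates at most one error from each level. Consequently, if $2^j\mid t$ and $j\le J$, then
\[
\|z_t-f(x_t)\|_\infty\le\frac15\sum_{j'\ge j}2^{-j'/2}\le\frac45\,2^{-j/2}.
\]

\emph{Interval sums.} Let $I$ have first element $a$, and set $\bar r_I=\max_{t\in I}\|x_t-x_a\|$. For each $i$, estimate the mean of $\ell(x_t;\xi)-\ell(x_a;\xi)$, with $t$ uniform in $I$ and $\xi\sim P_i$, within $1/(5\sqrt{|I|})$. Add $z_a$ and multiply by $|I|$ to obtain $S_I$. Then~\eqref{eq:accuracy} holds. The cost per group is $O(\bar r_I\sqrt{|I|}\log(2NT))$.

Neither cost has an additive constant, because an estimate needs no queries when the range of the variable is within the required accuracy.

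\emph{Total cost.} For $t\in I$, the binary expansion of $t-a$ splits $\{a,\ldots,t-1\}$ into at most $H$ dyadic intervals, each the left half of its parent. By Cauchy--Schwarz, $\bar r_I^2\le H\sum_{\tilde I\subseteq I}r_{\tilde I}^2$. Each dyadic interval lies in at most $H$ dyadic intervals, so $\sum_I\bar r_I^2\le H^2\sum_Ir_I^2$. A second application of Cauchy--Schwarz gives
\[
\sum_I(r_I+\bar r_I)\sqrt{|I|}\le(1+H)\sqrt{HT}\Big(\sum_Ir_I^2\Big)^{1/2}.
\]
Adding the cost of $z_0$ and multiplying by $N$ proves the claim.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:search} and~\ref{lem:learner}}\label{app:many}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
Consider the circuit that chooses $i\in B$ uniformly, estimates $f_i(x)$ within $\rho/4$ with failure probability $\delta'$, and accepts if the estimate exceeds $v+3\rho/4$. All measurements are deferred. If some $i\in B$ has $f_i(x)>v+\rho$, the circuit accepts with probability at least $1/(2|B|)$. In all cases, it accepts an index with $f_i(x)\le v+\rho/2$ with probability at most $\delta'$.

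Apply Proposition~\ref{prop:aa} with $a=1/(2|B|)$, repeat $O(\log(1/\delta))$ times, and return the first accepted index. The second guarantee fails with probability at most $\delta/2$. The first fails with probability $O(|B|\delta'\log(1/\delta))$, which is at most $\delta/2$ for a suitable $\delta'$ polynomial in $\delta/|B|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:learner}]
Given $i$, let $G$ be the output of Proposition~\ref{prop:grad} at the current point $x$, with $\kappa=\eps/4$. If $v\ge F_\star$ and the update is valid, then
\begin{align}\label{eq:margin}
\ip{\E G}{x-x_\star}\ge\eps/4.
\end{align}

\emph{The case $d\ge\eps^{-2}$.} Start at $0$, and update by $x\gets\Pi(x-\frac\eps4G)$. Telescoping the squared distances to $x_\star$ shows that the sum of $\ip{G}{x-x_\star}$ over $K$ updates is at most $2/\eps+K\eps/8$. By~\eqref{eq:margin} and the Azuma--Hoeffding inequality, outside an event of probability $\delta$, the sum over $K$ valid updates is at least $K\eps/4-\sqrt{8K\ln(1/\delta)}$. These bounds are incompatible when $K$ is a large constant times $\eps^{-2}\ln(1/\delta)$.

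\emph{The case $d<\eps^{-2}$.} We use cutting planes with isotropic error, following~\cite{mosz}. Maintain a convex body, initially $\B$, and let $x$ be its center of gravity. To update, apply Proposition~\ref{prop:iso} to $G$ with $s=\eps/16$ and failure probability $\delta/(K(d+1))$. Then intersect the body with $\{y:\ip{\hat\mu}{y-x}\le0\}$.

Apply the guarantee of that proposition to the $d$ coordinate directions and to the direction of $x-x_\star$. With probability at least $1-\delta$, every valid update among the first $K$ satisfies
\[
\|\hat\mu\|\le2\sqrt d\qquad\text{and}\qquad\ip{\hat\mu}{x_\star-x}\le-\eps/8.
\]
Let $\gamma=\eps/(32\sqrt d)$. The ball $(1-\gamma)x_\star+\gamma\B$ is contained in $\B$, and its points are within $2\gamma$ of $x_\star$. The displayed bounds show that it survives all these cuts. They also show that $\hat\mu\ne0$. By Gr\"unbaum's theorem~\cite{grunbaum}, a cut through the center of gravity retains at most a $1-1/e$ fraction of the volume. So $K$ valid updates would imply $\gamma^d\le(1-1/e)^K$, which is false for $K=\lceil3d\ln(1/\gamma)\rceil$.
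\end{proof}

\subsection{Proofs of Propositions~\ref{prop:grad} and~\ref{prop:iso}}\label{app:subroutines}

\begin{proof}[Proof of Proposition~\ref{prop:grad}]
Let $\kappa'=\kappa/6$ and draw $\xi\sim P_i$. We apply~\cite[Lemma 18]{vaggdw} to $\ell(\cdot;\xi)$, with its radius and precision parameters sufficiently small. Using $O(\log(d/\kappa'))$ queries, it returns a vector $g$ such that, with probability at least $1-\kappa'$,
\[
\ell(y;\xi)\ge\ell(x;\xi)+\ip{g}{y-x}-\kappa'\qquad\text{whenever }\|y-x\|\le2.
\]
This inequality and the Lipschitz condition imply $\|g\|\le1+\kappa'/2$. Hence $G=\Pi(g)$ satisfies it with error $2\kappa'$. On the failure event, $G$ satisfies it with error $4$. Taking expectations gives error at most $6\kappa'=\kappa$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:iso}]
We use the Fourier method of~\cite{jordan,chj} with a Gaussian state. Let $\mu=\E G$, and set
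\[
\psi(y)=(2\pi)^{-d/4}e^{-\|y\|^2/4},\qquad t=\big\lceil s^{-1}\sqrt{\ln(4/\delta)}\big\rceil,\qquad b=\big\lceil2\sqrt{\ln(12t/\delta)}\big\rceil.
\]
Measuring the state $e^{\mathrm it\ip{\mu}{y}}\psi(y)$ in the Fourier basis and dividing by $t$ gives a Gaussian vector with mean $\mu$ and variance $1/(4t^2)$ in every direction. Its error in a fixed direction exceeds $s$ with probability at most $\delta/2$. It therefore suffices to prepare this state within distance $\delta/2$. We make three approximations, each with error at most $\delta/6$.

First, replace $\ip{\mu}{y}$ by $\phi(y)$, the expectation of $\ip{G}{y}$ clipped to $[-b,b]$. For a standard normal $Z$, Jensen's inequality bounds the change in the state by
\[
t\big(\E\max\{|Z|-b,0\}^2\big)^{1/2}\le2te^{-b^2/4}\le\delta/6.
\]

Second, partition $\R^d$ into finitely many cells, one of small Gaussian measure and the others of small diameter. On each cell, replace $\phi$ by its value at a fixed point of the cell. Since $\phi$ is $1$-Lipschitz, a partition independent of $G$ achieves error $\delta/6$. The state now lies in the finite-dimensional space spanned by the restrictions of $\psi$ to the cells. The final measurement restricts to a fixed POVM on this space and uses no queries.

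Third, one call to the circuit prepares a coin of bias $\pi(y)=\frac12+\phi(y)/(2b)$, controlled on the cell. Such a probability oracle implements the phase $e^{\mathrm i\pi(y)}$ within error $\delta'$ using $O(\log(1/\delta'))$ calls~\cite{gaw}. Repeating it $2bt$ times, with $\delta'=\delta/(12bt)$, gives $e^{\mathrm it\phi(y)}$ up to a global phase and error $\delta/6$.
\end{proof}

\section{Proof details for the lower bound}\label{app:lower}

We use the following form of the adversary method.

\begin{proposition}[Ambainis~\cite{ambainis}]\label{prop:adv}
Consider a nonempty bipartite graph between the inputs on which a partial Boolean function takes its two values, with all degrees at least $M\ge1$. Let $l_{y,e}$ be the number of neighbors of $y$ that differ from $y$ at position $e$. Suppose that $l_{y,e}\,l_{y',e}\le l$ whenever $y$ and $y'$ are adjacent and differ at $e$. Then computing the function with any fixed error below $1/2$ takes $\Omega(M/\sqrt l)$ quantum queries.
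\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In both instances below, a group chooses a position $e$ from a known distribution, and the loss is determined by $e$ and one input bit $y_e$. If the sample is $\xi=(e,y_e)$, then $\ell$ is known and $O_P$ can be implemented with one query to $y$. If the sample is $\xi=e$, then the $P_i$ are known and $O_\ell$ can be implemented with two queries to $y$. It suffices to bound the number of queries to $y$.

\emph{Part (a).} Take the instance of Section~\ref{sec:instance}. By~\eqref{eq:hardF}, a solution determines $\prod_j\sigma_j$. Join $y$ to $y'$ if $y'$ is obtained by the following operation. Choose a block, change a one to a zero in its marked group, and change a zero to a one in a group of the opposite sign in the same block. This relation is symmetric, preserves the promise, and reverses $\prod_j\sigma_j$.

Put $\alpha=n/2+1$ and $\beta=sn/2$. Every input has $m\alpha\beta$ neighbors. Suppose that neighbors $y$ and $y'$ differ at $e$, say with $y_e=1$ and $y'_e=0$. In $y$, the position $e$ belongs to a marked group, so $l_{y,e}=\beta$. In $y'$, it belongs to a group whose sign is opposite to that of the marked group, so $l_{y',e}=\alpha$. Since $s\ge N/(4m)$, Proposition~\ref{prop:adv} gives a lower bound of order
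\[
m\sqrt{\alpha\beta}\ge\frac{mn\sqrt s}2\ge\frac{n\sqrt{Nm}}4.
\]
As $m=\Omega(k)$, this proves (a).

\emph{Part (b).} Let $c\in(0,1/8]$ be a small constant, and set $\eps_0=c$. We now let $m=\min\{d,\lfloor c^2/\eps^2\rfloor\}$, and let $n$ be the largest odd integer at most $c/(\eps\sqrt m)$. The input is $y\in\{\pm1\}^{m\times n}$, with the promise that each row sum $\sigma_j$ is $\pm1$. Every group chooses $(j,a)$ uniformly and incurs the loss $-y_{j,a}x_j$.

Join two promised inputs if they differ in one position. Such inputs have opposite values of $\prod_j\sigma_j$, and every input has $m(n+1)/2$ neighbors. By Proposition~\ref{prop:adv} with $l=1$, computing $\sigma$ with error at most $2/5$ takes at least $c_0mn$ queries, for an absolute constant $c_0>0$.

We have $F(x)=-\sum_j\sigma_jx_j/(mn)$, and $x_\star$ is $\sigma/\sqrt m$ padded with zeros. A solution $\hat x$ satisfies
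\[
\|\hat x-x_\star\|^2\le2(1-\ip{\hat x}{x_\star})\le2\eps n\sqrt m\le2c.
\]
Its signs therefore disagree with $\sigma$ in at most $b=\lfloor2cm\rfloor$ coordinates. Whether a coordinate disagrees can be computed exactly with $O(n)$ queries. If $b\ge1$, we find and correct all disagreements with the algorithm of~\cite{dhhm}, which finds the $b$ largest of $m$ values using $O(\sqrt{bm})$ evaluations with error at most $1/20$. This costs $O(\sqrt c\,mn)$ queries, which is at most $c_0mn/2$ when $c$ is small enough. The total error is at most $1/3+1/20<2/5$. The optimization algorithm must therefore make
\[
\Omega(mn)=\Omega(\sqrt m/\eps)=\Omega\big(\min\{\sqrt d/\eps,\eps^{-2}\}\big)
\]
queries.
\end{proof}

\end{document}
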